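# THE OPTIMAL ERROR OF MONOTONE REGULARIZATION WITH APPLICATIONS TO GAUSSIAN COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free projection methods reconstruct a sparse signal by solving a monotone equation. They still apply when the subdifferential of the $l_1$-norm is replaced by an arbitrary maximal monotone operator, and this paper determines how much can be gained by such a replacement. We assume an i.i.d. Gaussian matrix with proportional dimensions, i.i.d. signal entries of finite variance, Gaussian noise, a least squares or equality data term, and an operator chosen independently of the data. We prove an asymptotic lower bound, given by one scalar equation, on the error of the least-norm solution. The bound holds simultaneously for exponentially many operators, and at every positive noise level a separable convex penalty attains it. For sparse signals whose nonzero entries have an atomless law with balanced signs, it follows that no such operator improves on the Donoho–Tanner threshold of $l_1$ minimization. The main tool is a nonasymptotic Gaussian comparison theorem for monotone inclusions. It plays the role of the convex Gaussian min-max theorem, but it compares the laws of the solutions and needs no objective function.

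**Key words:** *sparse reconstruction, monotone equations, compressed sensing, Gaussian comparison, phase transition, plug-and-play regularization*

**Mathematics Subject Classification:** *47H05, 60G15, 62J07, 94A12*

## 1 Introduction

In compressed sensing (CS), a signal $\bar x\in R^n$ is to be estimated from measurements $b\approx A\bar x$, where $A\in R^{m\times n}$. For sparse signals the standard estimate solves

$$\min_{x\in R^n}\ \tfrac12\|Ax-b\|^2+\mu\|x\|_1. \tag{1.1}$$

Following Xiao, Wang and Hu [24], Yu, Yan and Zhou [25] turn (1.1) into a nonsmooth equation. They solve it by combining a conjugate gradient direction with the hyperplane projection of [18]. Their analysis rests on monotonicity and Lipschitz continuity and never uses the objective function.

This approach reaches well beyond minimization. Let $B$ be any maximal monotone operator on $R^n$, and consider

$$F(x)=x-(I+\gamma\mu B)^{-1}\big(x-\gamma A^T(Ax-b)\big)=0. \tag{1.2}$$

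For $0<\gamma\le 2/\|A\|^2$, the map $F$ is the identity minus a nonexpansive map, so it is monotone and Lipschitz continuous. The equation in [25] has this form, with unit step, in the positive and negative parts of $x$. The class (1.2) contains every closed convex penalty. It also contains every plug-and-play scheme of this form with a firmly nonexpansive denoiser, including the learned operators of [17], which need not come from any penalty. Can some member of this class reconstruct sparse signals from fewer measurements than (1.1)?

To include equality constraints, we write the problem as

$$0\in B(x)+A^Ty,\qquad Ax-b=\mu y,\qquad \mu\ge0. \tag{1.3}$$

For $\mu>0$ this is equivalent to (1.2). For $\mu=0$ and $B=\partial\|\cdot\|_1$ it is basis pursuit. The solutions $(x,y)$ form a closed convex set, and $\hat x$ denotes the first component of its least-norm element. If there is no solution, we put $\|\hat x-\bar x\|=\infty$.

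We work in the following model:

$$b=A\bar x+\sigma\sqrt n\,\omega,\qquad \sigma\ge0,\qquad m/n\to\delta\in(0,\infty). \tag{1.4}$$

The entries of $A$ and $\omega$ are i.i.d. $\mathcal N(0,1)$, the entries of $\bar x$ are i.i.d. with a law $\nu$ of finite variance, and $A,\omega,\bar x$ are independent. The pair $(B,\mu)$ may depend on $n,m,\nu,\sigma$ in any way, but not on $A,\omega,\bar x$.

The answer is expressed by a scalar denoising problem. Let $X\sim\nu$ and $Z\sim\mathcal N(0,1)$ be independent, and define

$$R(\tau)=\inf\big\{E(\eta(X+\tau Z)-X)^2:\ \eta:R\to R\text{ is 1-Lipschitz}\big\}, \tag{1.5}$$

$$\tau_*=\inf\{\tau>0:\ \sigma^2+R(\tau)\le\delta\tau^2\},\qquad \mathcal E=\delta\tau_*^2-\sigma^2. \tag{1.6}$$

We prove that, in the model (1.4), no maximal monotone operator has an asymptotic mean squared error below $\mathcal E$. This remains true if an oracle that knows $\bar x$ picks the best of $e^{cn}$ operators, for a small $c>0$ depending on the tolerance. For $\sigma>0$, a separable convex penalty attains $\mathcal E$ (Theorem 2.10). For sparse signals with atomless, sign-balanced amplitudes, $\mathcal E$ is positive below the Donoho–Tanner threshold even without noise (Theorem 3.2). For these signals the question above therefore has a negative answer.

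The threshold of $l_1$ minimization is described in [2, 9], and the noise sensitivity of (1.1) in [8]. Traonmilin, Gribonval and Vaiter [22] show that the $l_1$-norm is the best coercive continuous convex regularizer for criteria based on restricted isometries. Optimal separable penalties were studied by statistical physics methods in [1]. State evolution [5, 14] describes the iterates of approximate message passing with general denoisers.

The closest work is that of Celentano and Montanari [7], see also [6]. The fixed-point form of the bound (1.6) is theirs. They prove it, as a limit in probability, for convex penalties satisfying a condition called $\delta$-bounded width, and they prove tightness under further conditions. We remove the width condition and the existence of a penalty, obtain an exponential probability bound that is uniform in the operator, and prove tightness for all $\nu$, $\delta$ and $\sigma>0$.

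The usual tool for exact error analysis is the convex Gaussian min-max theorem [12, 19, 21]. It compares optimal values, so it does not apply to a general inclusion (1.3). Our proof has two parts. First, we compare the *law of the solution* of a Gaussian monotone inclusion with that of a simpler inclusion, losing only a factor of order $\sqrt{n+m}$ (Theorem 2.3). Second, we bound the error of all resolvents of $B$ in a denoising problem. The first part is a Kac–Rice computation. Such computations were used for the asymptotics of convex empirical risk minimization in [3]. To our knowledge, the inequality obtained here is new even for convex problems.

Section 2 proves the comparison theorem and the formula for the optimal error. Section 3 applies them to sparse signals, and Section 4 discusses the scope of the results.

## 2 Proposed Comparison and the Optimal Error

Throughout, $\|\cdot\|$ is the Euclidean norm. We use the following standard facts about a maximal monotone operator $M$, see [4].

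- Its graph is closed, and its sum with a continuous, everywhere defined monotone map is maximal monotone.
- Its resolvent $J=(I+\lambda M)^{-1}$ is firmly nonexpansive, so $J$ and $I-J$ are nonexpansive. Every firmly nonexpansive map on the whole space is a resolvent.
- The Yosida approximation $M_\lambda=(I-J)/\lambda$ is monotone and Lipschitz, and $M_\lambda(w)\in M(w-\lambda M_\lambda(w))$.
- As $\varepsilon\downarrow0$, the zero of $M+\varepsilon I$ tends to the least-norm zero of $M$. If $M$ has no zero, its norm tends to infinity.

A square matrix $K$ is called monotone if $K+K^T$ is positive semidefinite. Its principal submatrices are then monotone and have no negative real eigenvalue, so all its principal minors are nonnegative.

For $w=(h,y)\in R^n\times R^m$, let $S_Aw=(A^Ty,-Ah)$. Given a maximal monotone $M$ on $R^{n+m}$, the *primary problem* is

$$0\in M(w)+S_Aw. \tag{2.1}$$

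Let $g\in R^n$ and $q\in R^m$ be independent standard Gaussian vectors. On $\mathcal W=\{(h,y):h\ne0,\ y\ne0\}$, write $\hat h=h/\|h\|$ and $\hat y=y/\|y\|$, and define

$$T(w)=\big(\langle q,y\rangle\hat h-\|y\|g,\ \ \langle g,h\rangle\hat y-\|h\|q\big).$$

The *auxiliary problem* is

$$0\in M(w)+T(w),\qquad w\in\mathcal W,\qquad \langle g,h\rangle\ge0,\qquad \langle q,y\rangle\ge0. \tag{2.2}$$

The map $T$ is the saddle field of Gordon's function $\|h\|\langle q,y\rangle-\|y\|\langle g,h\rangle$. Put

$$\alpha=\langle q,\hat y\rangle,\qquad \beta=\langle g,\hat h\rangle,\qquad A_0=q\hat h^T-\hat yg^T.$$

Direct calculation gives $T(w)=S_{A_0}w$ and

$$DT(w)=S_{A_0}+\operatorname{diag}\Big(\alpha\frac{\|y\|}{\|h\|}(I-\hat h\hat h^T),\ \ \beta\frac{\|h\|}{\|y\|}(I-\hat y\hat y^T)\Big). \tag{2.3}$$

Hence $T$ is monotone on the open convex set $\Omega=\{w:\langle g,h\rangle>0,\ \langle q,y\rangle>0\}$.

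We begin with a determinant calculation. Its first part is a version of the Godsil–Gutman identity [11].

**Lemma 2.1.** *Let $K$ be a monotone matrix, and let $I_1,I_2$ be disjoint index sets with coordinate projections $P_1,P_2$. Let $S$ be the skew-symmetric matrix whose entries $S_{ij}$, $(i,j)\in I_1\times I_2$, are i.i.d. $\mathcal N(0,1)$, and which vanishes outside $(I_1\times I_2)\cup(I_2\times I_1)$. Let $c_k$ be the sum of the principal minors of $K$ obtained by deleting $k$ indices of $I_1$ and $k$ indices of $I_2$, the empty minor being $1$. Then, for $s,t\ge0$,*

$$E\det(K+S)=\sum_k k!\,c_k,\qquad \det(K+sP_1+tP_2)\ge\sum_k(st)^kc_k.$$

*Proof.* Expand $\det(K+S)$ over permutations and multiply out. A variable $S_{ij}$ occurs in a monomial at most twice, and twice only if the permutation contains the transposition $(i\,j)$. So a monomial has nonzero mean only if its factors from $S$ fill disjoint transpositions between $I_1$ and $I_2$.

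Each such transposition contributes the sign $-1$ and the mean $ES_{ij}S_{ji}=-1$. The remaining factors sum to the complementary principal minor of $K$. Two sets of $k$ indices can be matched in $k!$ ways, which proves the identity.

For the inequality, expand the determinant in $s$ and $t$. Every coefficient is a sum of principal minors of $K$, hence nonnegative, and the coefficient of $s^kt^k$ is $c_k$. □

The next lemma compares the two random fields at a single point.

**Lemma 2.2.** *Fix $w\in\mathcal W$, a monotone matrix $N$ and a Borel function $f\ge0$ on $R^{n+m}$. If $A$ has i.i.d. $\mathcal N(0,1)$ entries, then*

$$E\big[f(S_Aw)\det(N+S_A)\big]\le\sqrt{2\pi}\,E\big[(\alpha+\beta)\mathbf 1_{\{\alpha,\beta>0\}}\,f(T(w))\det(N+DT(w))\big]. \tag{2.4}$$

*Proof.* By orthogonal changes of coordinates in $R^n$ and $R^m$, we may assume that $\hat h$ and $\hat y$ are the first coordinate vectors. Write $A=A_1+G$, where $A_1$ keeps the first row and the first column of $A$. Then $S_Aw=S_{A_1}w$, and $G$ is independent of $A_1$.

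Apply Lemma 2.1 to $K=N+S_{A_1}$ and $S=S_G$, where $I_1,I_2$ index all coordinates of $h,y$ except the first ones. Let $\xi$ be the $(1,1)$ entry of $A$, and put

$$\chi_k(\xi)=E\big[f(S_{A_1}w)\,c_k\mid\xi\big]\ge0.$$

The left side of (2.4) equals $\sum_k k!\,E\chi_k(\xi)$.

The matrix $A_0$ is also supported on the first row and column, and its $(1,1)$ entry is $\alpha-\beta$. Its other entries are independent of $(\alpha,\beta)$ and have the same joint law as those of $A_1$. The two scalar coefficients in (2.3) have product $\alpha\beta$. By Lemma 2.1, the right side of (2.4) is therefore at least

$$\sum_k\frac1{\sqrt{2\pi}}\int_0^\infty\!\!\int_0^\infty(\alpha+\beta)(\alpha\beta)^k\chi_k(\alpha-\beta)\,e^{-(\alpha^2+\beta^2)/2}\,d\alpha\,d\beta.$$

The substitution $(\xi,t)=(\alpha-\beta,\alpha\beta)$ maps $(0,\infty)^2$ bijectively onto $R\times(0,\infty)$. Its Jacobian is $\alpha+\beta$, and $\alpha^2+\beta^2=\xi^2+2t$. Thus the $k$th term equals

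$$E\chi_k(\xi)\int_0^\infty t^ke^{-t}\,dt=k!\,E\chi_k(\xi).\qquad\square$$

Integrating (2.4) over $w$ gives the comparison theorem.

**Theorem 2.3.** *Let $M$ be a deterministic maximal monotone operator on $R^{n+m}$, let $w_0\in R^{n+m}$, and let $A$ have i.i.d. $\mathcal N(0,1)$ entries. When (2.1) is solvable, let $w^*$ be its solution nearest to $w_0$. Then, for every Borel set $\mathcal S\subset\mathcal W$,*

$$P(w^*\text{ exists and lies in }\mathcal S)\le\sqrt{2\pi}\,E\big[(\|g\|+\|q\|)\,\mathbf 1\{(2.2)\text{ has a solution in }\mathcal S\}\big]. \tag{2.5}$$

*Proof.* The event on the right is a projection of a Borel set, so it is Lebesgue measurable. By inner regularity, we may assume that $\mathcal S$ is compact. Let $\mathcal U\supset\mathcal S$ be open and bounded, with $\overline{\mathcal U}\subset\mathcal W$.

For $\varepsilon>0$, the map $N_\varepsilon(w)=M_{\varepsilon^2}(w)+\varepsilon(w-w_0)$ is Lipschitz and strongly monotone. Its derivative exists almost everywhere and is a monotone matrix. Let $\zeta$ be a further independent standard Gaussian vector in $R^{n+m}$, and let $p$ be the density of $\varepsilon^2\zeta$. Consider

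$$N_\varepsilon(w)+S_Aw=\varepsilon^2\zeta, \tag{2.6}$$

$$N_\varepsilon(w)+T(w)=\varepsilon^2\zeta,\qquad w\in\Omega. \tag{2.7}$$

The left side of (2.6) is a Lipschitz bijection, so (2.6) has a unique solution $w_\varepsilon$. The left side of (2.7) is locally Lipschitz and strongly monotone on $\Omega$, hence injective. We use the change of variables formula for injective locally Lipschitz maps twice, together with Lemma 2.2 and the bound $\alpha+\beta\le\|g\|+\|q\|$:

$$\begin{aligned}
P(w_\varepsilon\in\mathcal U)&=\int_{\mathcal U}E\big[p(N_\varepsilon(w)+S_Aw)\det(DN_\varepsilon(w)+S_A)\big]\,dw\\
&\le\sqrt{2\pi}\,E\Big[(\|g\|+\|q\|)\int_{\mathcal U\cap\Omega}p(N_\varepsilon(w)+T(w))\det(DN_\varepsilon(w)+DT(w))\,dw\Big]\\
&=\sqrt{2\pi}\,E\big[(\|g\|+\|q\|)\,\mathbf 1\{(2.7)\text{ has a solution in }\mathcal U\}\big].
\end{aligned} \tag{2.8}$$

Now let $\varepsilon\to0$ along a sequence. Suppose that $w^*$ exists, and put $v^*=-S_Aw^*$ and $v_\varepsilon=M_{\varepsilon^2}(w_\varepsilon)$. Monotonicity of $M$ gives

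$$\langle v_\varepsilon-v^*,w_\varepsilon-w^*\rangle\ge\varepsilon^2\langle v_\varepsilon-v^*,v_\varepsilon\rangle\ge-\varepsilon^2\|v^*\|^2/4.$$

Substituting (2.6) and using that $S_A$ is skew-symmetric, we obtain

$$\langle w_\varepsilon-w_0,w_\varepsilon-w^*\rangle\le\varepsilon\langle\zeta,w_\varepsilon-w^*\rangle+\varepsilon\|v^*\|^2/4.$$

Hence $w_\varepsilon$ is bounded, and so is $v_\varepsilon$ by (2.6). Since the graph of $M$ is closed, each cluster point $w$ solves (2.1). It also satisfies $\langle w-w_0,w-w^*\rangle\le0$, so $\|w-w_0\|\le\|w^*-w_0\|$. Therefore $w_\varepsilon\to w^*$.

Next suppose that (2.7) has a solution in $\mathcal U$ for infinitely many $\varepsilon$. Since $T$ is continuous on $\overline{\mathcal U}$, the values of $M_{\varepsilon^2}$ at these solutions are bounded. A cluster point then solves (2.2) and lies in $\overline{\mathcal U}$.

Apply Fatou's lemma to the left side of (2.8) and the reverse Fatou lemma to the right side. This gives (2.5) with $\overline{\mathcal U}$ in place of $\mathcal S$ on the right. Finally, let $\overline{\mathcal U}$ decrease to $\mathcal S$. The solution set of (2.2) is closed in $\mathcal W$, so the corresponding events decrease to the event in (2.5). □

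We now specialize to least squares. Let $g_0\sim\mathcal N(0,1)$ be independent of $g$ and $q$, and define the convex functions

$$s(x)=\big(\|x-\bar x\|^2+n\sigma^2\big)^{1/2},\qquad \ell(x)=\|q\|s(x)-\langle g,x-\bar x\rangle+\sigma\sqrt n\,g_0.$$

The next lemma shows that the auxiliary problem reduces to

$$0\in B(x)+\ell(x)\Big(\frac{\|q\|}{s(x)}(x-\bar x)-g\Big),\qquad s(x)>0,\qquad \ell(x)>0. \tag{2.9}$$

Every solution of (2.9) is a denoised version of $\bar x$, because (2.9) implies

$$x=(I+\lambda B)^{-1}(\bar x+\tau g),\qquad \tau=s(x)/\|q\|,\qquad \lambda=\tau/\ell(x). \tag{2.10}$$

**Lemma 2.4.** *Let $B$ be maximal monotone and strongly monotone. Fix $\bar x$, and assume that $\sigma>0$ or $0\notin B(\bar x)$. Let $\hat x$ solve $0\in B(x)+A^T(Ax-b)$, with $b$ as in (1.4). Then, for every Borel set $\mathcal S\subset R^n$,*

$$P(\hat x\in\mathcal S)^2\le4\pi(n+m+1)\,P\big((2.9)\text{ has a solution in }\mathcal S\big).$$

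*Proof.* Use the matrix $\tilde A=[A,\omega]$, the vector $\tilde g=(g,g_0)$ and the variable $h=(x-\bar x,h_0)\in R^{n+1}$. Let

$$M(h,y)=B(x)\times\mathcal N_0(h_0)\times\{y\},$$

where $\mathcal N_0$ is the normal cone operator of the singleton $\{-\sigma\sqrt n\}$. The unique solution of (2.1) has $x=\hat x$ and $y=\tilde Ah=A\hat x-b$.

If $y=0$, then $\hat x$ is the unique zero $x_0$ of $B$, and $Ax_0=b$. This has probability zero, since $Ax_0-b$ has i.i.d. Gaussian entries of variance $s(x_0)^2>0$. So the solution lies in $\mathcal W$ almost surely.

In (2.2) we have $\|h\|=s(x)$, and the last block reads

$$\big(\|y\|+\langle\tilde g,h\rangle\big)\hat y=s(x)\,q.$$

The coefficient on the left is positive. Hence $\hat y=q/\|q\|$ and $\|y\|=\ell(x)$, and the first block becomes (2.9). The claim follows from Theorem 2.3, the Cauchy–Schwarz inequality and $E(\|\tilde g\|+\|q\|)^2\le2(n+m+1)$. □

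The next theorem gives the exact asymptotic error for general firmly nonexpansive denoisers. Its proof uses the local strong convexity of the auxiliary problem, as was done for the Lasso in [15].

**Theorem 2.5.** *Consider (1.4) with $\sigma>0$ and deterministic signals $\bar x\in R^n$. Let $J_n:R^n\to R^n$ be firmly nonexpansive, let $\tau>0$, and put $x^\circ=J_n(\bar x+\tau g)$. Assume that*

$$\frac1nE\|x^\circ-\bar x\|^2\to\delta\tau^2-\sigma^2,\qquad \frac1{n\tau}E\langle g,x^\circ-\bar x\rangle\to d<\delta.$$

*Take $B=J_n^{-1}-I$ and $\mu=n(\delta-d)$. Then (1.3) is solvable with probability tending to one. For all 1-Lipschitz functions $f_n$,*

$$\big(f_n(\hat x)-Ef_n(x^\circ)\big)/\sqrt n\to0\quad\text{in probability}.$$

*In particular, $\|\hat x-\bar x\|^2/n\to\delta\tau^2-\sigma^2$ in probability.*

*Proof.* Put $h^\circ=x^\circ-\bar x$ and $v^\circ=\tau g-h^\circ\in B(x^\circ)$. Fix a small $\theta>0$. Below, the constants $C,r,\kappa>0$ depend only on $\delta,\tau,\sigma,d$.

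The functions $\|h^\circ\|$, $\|v^\circ\|$ and $f_n(x^\circ)$ are $\tau$-Lipschitz in $g$, and

$$2\tau\langle g,h^\circ\rangle=\tau^2\|g\|^2+\|h^\circ\|^2-\|v^\circ\|^2.$$

By Gaussian concentration, outside an event of exponentially small probability the quantities

$$\frac{\|h^\circ\|^2}n,\quad\frac{\langle g,h^\circ\rangle}n,\quad\frac{\|q\|^2}n,\quad\frac{\|g\|^2}n,\quad\frac{g_0}{\sqrt n},\quad\frac{f_n(x^\circ)-Ef_n(x^\circ)}{\sqrt n}$$

are within $\theta$ of $\delta\tau^2-\sigma^2$, $\tau d$, $\delta$, $1$, $0$, $0$, respectively. Assume that these bounds hold. Then

$$\big|\|q\|/s(x^\circ)-1/\tau\big|\le C\theta,\qquad |\ell(x^\circ)-\tau\mu|\le C\theta n.$$

The function $L=\frac12\max\{\ell,0\}^2$ is convex and continuously differentiable. Where $\ell>0$, its gradient is the second term of (2.9). The two estimates above give, after enlarging $C$,

$$\|\mu v^\circ+\nabla L(x^\circ)\|\le C\theta n^{3/2}. \tag{2.11}$$

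The function $\ell$ is $(\|q\|+\|g\|)$-Lipschitz. So for a small $r$ we have $\ell\ge\tau\mu/2$ on the ball $\|x-x^\circ\|\le r\sqrt n$. On this ball,

$$\nabla^2L\succeq\ell\,\|q\|\,\nabla^2s\succeq\frac{\ell\,\|q\|\,n\sigma^2}{s^3}\,I\succeq\kappa nI.$$

Let $0<\varepsilon\le1/(1+\|\bar x\|)$, and let $x$ solve (2.9) for the operator $\mu B+\varepsilon I$. This operator and $\nabla L$ are monotone, so the Hessian bound yields

$$\kappa n\min\{\|x-x^\circ\|,\ r\sqrt n\}\le\|\mu v^\circ+\varepsilon x^\circ+\nabla L(x^\circ)\|.$$

Since $\varepsilon\|x^\circ\|\le1+\|h^\circ\|$, inequality (2.11) gives $\|x-x^\circ\|\le2C\theta\sqrt n/\kappa$ when $\theta$ is small and $n$ is large.

Given $t>0$, we can thus choose $\theta$ so that no such $x$ lies in the open set

$$\mathcal S=\big\{x:\ |f_n(x)-Ef_n(x^\circ)|>t\sqrt n\ \text{ or }\ \|x-\bar x\|>\tau\sqrt{\delta n}\big\}.$$

Let $x_\varepsilon$ solve $0\in\mu B(x)+\varepsilon x+A^T(Ax-b)$. By Lemma 2.4, $P(x_\varepsilon\in\mathcal S)$ is exponentially small, uniformly in $\varepsilon$. If (1.3) has no solution, or if $\hat x\in\mathcal S$, then $x_\varepsilon\in\mathcal S$ for all small $\varepsilon$. Fatou's lemma now proves the first two assertions.

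For the last assertion, take $f_n(x)=\|x-\bar x\|$ and note that $f_n(x^\circ)$ has variance at most $\tau^2$. □

The lower bound must hold for every $B$, with no fixed-point hypothesis. Two classical resolvent inequalities make this possible. From now on we write $J_\lambda=(I+\lambda B)^{-1}$.

**Lemma 2.6.** *Let $B$ be maximal monotone, $u\in R^n$ and $r_\lambda=\|u-J_\lambda u\|$. For $0<\lambda<\lambda'$,*

$$\|J_\lambda u-J_{\lambda'}u\|^2\le r_{\lambda'}^2-r_\lambda^2,\qquad r_{\lambda'}/\lambda'\le r_\lambda/\lambda. \tag{2.12}$$

*Moreover, for fixed $\bar x$, $g$ and $\kappa>0$, the ratio $\|J_{\kappa\tau}(\bar x+\tau g)-\bar x\|/\tau$ is nonincreasing in $\tau>0$.*

*Proof.* Put $a=u-J_\lambda u$, $a'=u-J_{\lambda'}u$ and $t=\lambda/\lambda'$. Monotonicity gives $\langle a-ta',a'-a\rangle\ge0$, that is,

$$(1+t)\langle a,a'\rangle\ge\|a\|^2+t\|a'\|^2.$$

It follows that

$$(1+t)\|a-a'\|^2\le(1-t)(\|a'\|^2-\|a\|^2),\qquad (\|a\|-t\|a'\|)(\|a'\|-\|a\|)\ge0.$$

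These imply (2.12). For the last claim, observe that $J_{\kappa\tau}(\bar x+\tau g)=(I+\tau(\kappa B-g))^{-1}\bar x$. Then apply the second inequality of (2.12) to the operator $\kappa B-g$. □

The next lemma describes the optimal scalar denoiser. Identity (2.13) is closely related to the projection of a score onto monotone functions in [10].

**Lemma 2.7.** *The function $R$ is continuous, $R(\tau)\le\min\{\tau^2,\operatorname{Var}X\}$, and $R(\tau)/\tau^2$ is nonincreasing. For $\tau>0$, the infimum (1.5) is attained by a nondecreasing function $\eta$, and*

$$\tau\,E\big[Z(\eta(X+\tau Z)-X)\big]=R(\tau). \tag{2.13}$$

*Proof.* By the triangle inequality, $\sqrt R$ is 1-Lipschitz. The identity and the constant functions give the upper bounds.

Let $U=X+\tau Z$, which has a positive density, and let $p(u)=E[X\mid U=u]$. The function $p$ is nondecreasing, since $p'(u)=\operatorname{Var}(X\mid U=u)/\tau^2$. Minimizing the risk amounts to projecting $p$ onto the 1-Lipschitz functions in $L^2$ of the law of $U$. These form a closed convex set, so a minimizer $\eta$ exists.

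Suppose that $u_1<u_2$ and $\eta(u_1)>\eta(u_2)$. Choose $u_0\in(u_1,u_2)$ such that $c=\eta(u_0)$ lies strictly between these values. If $p(u_0)\le c$, replace $\eta$ by $\min\{\eta,c\}$ on $(-\infty,u_0]$. Otherwise, replace it by $\max\{\eta,c\}$ on $[u_0,\infty)$. The new function is 1-Lipschitz, nowhere farther from $p$, and strictly closer on an interval. This contradicts optimality, so $\eta$ is nondecreasing.

Consequently $\eta+t(\mathrm{id}-\eta)$ is 1-Lipschitz for $|t|\le1$. Differentiating its risk at $t=0$ gives $E[(\eta(U)-X)(U-\eta(U))]=0$, which is (2.13).

Finally, a nondecreasing 1-Lipschitz function is a resolvent. The last claim of Lemma 2.6 then shows that $R(\tau')/\tau'^2\le R(\tau)/\tau^2$ for $\tau'>\tau$. □

In particular, $\tau_*$ is finite and $\mathcal E=R(\tau_*)$. We next need a concentration estimate that requires only a finite variance. Here $\bar x$ has i.i.d. entries of law $\nu$ and is independent of $g$.

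**Lemma 2.8.** *For $\tau,\theta>0$, there are $c>0$, $n_0$ and sets $\mathcal T_n\subset R^n$ with $P(\bar x\in\mathcal T_n)\to1$ such that the following holds. If $n\ge n_0$ and $f\ge0$ satisfies $|f(x,g)-f(x',g')|\le\|x-x'\|+\tau\|g-g'\|$, then*

$$P\big(\bar x\in\mathcal T_n,\ |f(\bar x,g)-(Ef^2)^{1/2}|>\theta\sqrt n\big)\le e^{-cn}.$$

*Proof.* Put $t=\theta/7$, and let $x^K$ denote $x$ with its entries clipped to $[-K,K]$. Choose $K>0$ with $E(X-X^K)^2<t^2$, and let

$$\mathcal T_n=\{x:\|x-x^K\|\le t\sqrt n\}.$$

By the law of large numbers, $P(\bar x\in\mathcal T_n)\to1$. Let $f_0(x)=E_gf(x,g)$, and let $a\ge0$ be a median of $f_0(\bar x^K)$. Write

$$f(\bar x,g)-a=\big[f(\bar x,g)-f(\bar x^K,g)\big]+\big[f(\bar x^K,g)-f_0(\bar x^K)\big]+\big[f_0(\bar x^K)-a\big].$$

The first bracket is at most $t\sqrt n$ in $L^2$, and also in absolute value when $\bar x\in\mathcal T_n$. By Gaussian concentration, the second has $L^2$ norm at most $\tau$, and exceeds $t\sqrt n$ in absolute value with exponentially small probability.

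For the third bracket we use Hamming concentration [20]. Under a product measure on $n$ coordinates, the Hamming distance to a set of probability at least $1/2$ exceeds $k$ with probability at most $2e^{-k^2/n}$. Changing $k$ entries of $\bar x^K$ changes $f_0$ by at most $2K\sqrt k$. So the third bracket exceeds $t\sqrt n$ in absolute value with probability at most $4\exp(-nt^4/(16K^4))$. It is also bounded by $2K\sqrt n$.

For large $n$, the $L^2$ norm of $f-a$ is therefore at most $4t\sqrt n$, whence $|(Ef^2)^{1/2}-a|\le4t\sqrt n$. When $\bar x\in\mathcal T_n$, we have $|f-a|\le3t\sqrt n$ outside an event of exponentially small probability. Adding the two bounds proves the lemma. □

The next lemma shows that no resolvent beats the scalar risk, even when $\lambda$ is chosen with knowledge of the signal.

**Lemma 2.9.** *Let $\tau>0$ and $0<t<\sqrt{R(\tau)}$. There are $c>0$, $n_0$ and sets $\mathcal T_n$ with $P(\bar x\in\mathcal T_n)\to1$ such that, for $n\ge n_0$ and every maximal monotone $B$ on $R^n$,*

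$$P\big(\bar x\in\mathcal T_n,\ \|J_\lambda(\bar x+\tau g)-\bar x\|\le t\sqrt n\text{ for some }\lambda>0\big)\le e^{-cn}.$$

*Proof.* Put $u=\bar x+\tau g$, $f_\lambda=\|J_\lambda u-\bar x\|$ and $r_\lambda=\|u-J_\lambda u\|$. Since $J_\lambda$ and $I-J_\lambda$ are nonexpansive, Lemma 2.8 applies to both $f_\lambda$ and $r_\lambda$.

Averaging $(J_\lambda u)_i$ over all coordinates of $u$ other than $u_i$ gives a 1-Lipschitz function of $u_i$. By independence and Jensen's inequality, this averaging does not increase the risk. Hence

$$Ef_\lambda^2\ge nR(\tau)\quad\text{for every }\lambda>0. \tag{2.14}$$

Let $K=t+2\tau+1$, and choose $\theta\in(0,1)$ with

$$\sqrt{R(\tau)}-\theta-\sqrt{3\theta(2K+3\theta)}>t. \tag{2.15}$$

Take $\mathcal T_n$ from Lemma 2.8. It suffices to treat $\lambda$ in an interval $[\lambda_-,\lambda_+]$, $0<\lambda_-<\lambda_+<\infty$, with a bound independent of the interval.

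By (2.12), the function $\bar r(\lambda)=(Er_\lambda^2/n)^{1/2}$ is continuous and nondecreasing. Set $\lambda_0=\lambda_-$. As long as $\lambda_j<\lambda_+$ and $\bar r(\lambda_j)\le K$, let $\lambda_{j+1}$ be the largest $\lambda\le\lambda_+$ with $\bar r(\lambda)\le\bar r(\lambda_j)+\theta$. This produces at most $K/\theta+3$ points.

When $\bar x\in\mathcal T_n$, the following holds outside an event of exponentially small probability: $\|g\|\le2\sqrt n$, and all $f_{\lambda_j},r_{\lambda_j}$ are within $\theta\sqrt n$ of their $L^2$ norms. For $\lambda\in[\lambda_j,\lambda_{j+1}]$, inequality (2.12) then gives

$$\|J_\lambda u-J_{\lambda_j}u\|^2\le r_{\lambda_{j+1}}^2-r_{\lambda_j}^2\le3\theta(2K+3\theta)\,n.$$

Thus $f_\lambda>t\sqrt n$ by (2.14) and (2.15). If $\lambda$ lies beyond the last point $\lambda_j$, then $\bar r(\lambda_j)>K$, and

$$f_\lambda\ge r_{\lambda_j}-\tau\|g\|\ge(K-\theta-2\tau)\sqrt n>t\sqrt n.\qquad\square$$

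We can now determine the optimal error.

**Theorem 2.10.** *Consider the model (1.4), with i.i.d. signal entries of finite variance, and let $\mathcal E$ be given by (1.6).*

*(i) For every $\varepsilon>0$, there are $c>0$, $n_0$ and sets $\mathcal T_n$ with $P(\bar x\in\mathcal T_n)\to1$ such that*

$$P\big(\bar x\in\mathcal T_n,\ \|\hat x-\bar x\|^2<n(\mathcal E-\varepsilon)\big)\le e^{-cn} \tag{2.16}$$

*for all $n\ge n_0$, all maximal monotone $B$ on $R^n$ and all $\mu\ge0$. Consequently, if at most $e^{cn/2}$ pairs $(B,\mu)$ are chosen independently of $(A,\omega,\bar x)$, then with probability tending to one all of them have $\|\hat x-\bar x\|^2/n\ge\mathcal E-\varepsilon$.*

*(ii) If $\sigma>0$, there is a proper closed convex function $\phi$ on $R$ with the following property. For $B=\partial\sum_i\phi(x_i)$ and $\mu=n\sigma^2/\tau_*^2$, we have $\|\hat x-\bar x\|^2/n\to\mathcal E$ in probability.*

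*Proof.* (i) We may assume $\varepsilon<\mathcal E$. Then $\tau_*>0$ and $\nu$ is not a point mass. Choose $\tau_1\in(0,\tau_*)$ with $\delta\tau_1^2>\delta\tau_*^2-\varepsilon$. By (1.6), $0<\delta\tau_1^2-\sigma^2<R(\tau_1)$. So we can choose $\theta\in(0,\delta)$ with

$$\frac{\delta\tau_*^2-\varepsilon}{\delta-\theta}\le\tau_1^2,\qquad t^2:=(\delta+\theta)\tau_1^2-\sigma^2<R(\tau_1).$$

Take $\mathcal T_n$ from Lemma 2.9, applied to $\tau_1$ and $t$.

First let $B$ be strongly monotone and $\mu=1$. Suppose that $|\|q\|^2/n-\delta|\le\theta$ and that (2.9) has a solution $x$ with $\|x-\bar x\|^2<n(\mathcal E-\varepsilon)$. By (2.10),

$$x=J_\lambda(\bar x+\tau g),\qquad 0<\tau^2=s(x)^2/\|q\|^2\le\tau_1^2.$$

Put $x_1=J_{\lambda\tau_1/\tau}(\bar x+\tau_1g)$. Lemma 2.6 gives

$$\|x_1-\bar x\|^2+n\sigma^2\le\frac{\tau_1^2}{\tau^2}\big(\|x-\bar x\|^2+n\sigma^2\big)=\tau_1^2\|q\|^2,$$

so $\|x_1-\bar x\|\le t\sqrt n$. By Lemma 2.9 and the concentration of $\|q\|$, the probability that $\bar x\in\mathcal T_n$ and such a solution $x$ exists is exponentially small, uniformly in $B$.

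Apply Lemma 2.4 conditionally on $\bar x$, and average by Jensen's inequality. The square root and the polynomial factor only change the exponential rate. The excluded event $0\in B(\bar x)$ forces $\bar x$ to be the unique zero of $B$. Its probability is at most $(\sup_a\nu\{a\})^n$, which is also exponentially small. This proves (2.16) in the present case.

For general $B$ and $\mu\ge0$, the system (1.3) describes the zeros of the maximal monotone operator

$$(x,y)\mapsto\big(B(x)+A^Ty,\ \mu y-Ax+b\big).$$

Add $\kappa I$ to this operator. The first component $x_\kappa$ of the resulting zero solves

$$0\in(\mu+\kappa)(B+\kappa I)(x)+A^T(Ax-b),$$

so it satisfies (2.16) with the same $c$, $n_0$ and $\mathcal T_n$. Whenever (1.3) is solvable, $x_\kappa\to\hat x$ as $\kappa\downarrow0$. Fatou's lemma gives (2.16) for $\hat x$. The statement about families follows from a union bound, since $\mathcal T_n$ does not depend on $(B,\mu)$.

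(ii) Here $\tau_*>0$. Let $\eta$ be the optimal denoiser of Lemma 2.7 at $\tau_*$. Every maximal monotone operator on $R$ is a subdifferential, so $\eta=(I+\partial\phi)^{-1}$ for a proper closed convex $\phi$. Let $J_n$ apply $\eta$ to each coordinate.

Realize the signals as initial segments of one i.i.d. sequence. By the strong law of large numbers and (2.13), almost every such sequence satisfies the hypotheses of Theorem 2.5 with $\tau=\tau_*$ and

$$d=R(\tau_*)/\tau_*^2=\delta-\sigma^2/\tau_*^2<\delta.$$

Theorem 2.5 and bounded convergence finish the proof. □

## 3 Results for Sparse Signals

We now compare general monotone regularization with $l_1$ regularization. For $0<\rho<1$, the Donoho–Tanner threshold is

$$\psi(\rho)=\min_{\lambda\ge0}\big\{\rho(1+\lambda^2)+(1-\rho)E(|Z|-\lambda)_+^2\big\}. \tag{3.1}$$

Suppose that the fraction of nonzero entries tends to $\rho$ and there is no noise. Then basis pursuit recovers $\bar x$ with probability tending to one if $\delta>\psi(\rho)$, and with probability tending to zero if $\delta<\psi(\rho)$, see [2, 9].

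In this section, $X$ has finite variance and

$$P(X>0)=P(X<0)=\rho/2,\qquad P(X=a)=0\ \text{ for all }a\ne0. \tag{3.2}$$

The Bernoulli–Gaussian law is an example. The small-noise risk of a fixed convex penalty was computed in [16]. In the next lemma, the denoiser may change with the noise level.

**Lemma 3.1.** *Under (3.2), $R(\tau)\le\psi(\rho)\tau^2$, and $R(\tau)/\tau^2\to\psi(\rho)$ as $\tau\downarrow0$.*

*Proof.* Soft thresholding at level $\lambda\tau$ has risk $\tau^2E(|Z|-\lambda)_+^2$ at zero, and risk at most $\tau^2(1+\lambda^2)$ at every other point. This gives the upper bound.

Let $\tau_j\downarrow0$, let $\eta_j$ be optimal at $\tau_j$, and put $v_j(u)=(u-\eta_j(u))/\tau_j$. Each $v_j$ is nondecreasing, and

$$R(\tau_j)/\tau_j^2=E\big(Z-v_j(X+\tau_jZ)\big)^2.$$

By Helly's selection theorem, a subsequence converges pointwise to a nondecreasing function $v:R\to[-\infty,\infty]$. Put $\lambda_+=\max\{v(0+),0\}$ and $\lambda_-=\max\{-v(0-),0\}$.

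The function $v$ has at most countably many discontinuities. By (3.2), on the event $X\ne0$ we therefore have $v_j(X+\tau_jZ)\to v(X)$ almost surely. Moreover, $v(X)^2\ge\lambda_\pm^2$ when $\pm X>0$. On the event $X=0$, all limit points of $v_j(\tau_jZ)$ lie in $[-\lambda_-,\lambda_+]$.

Fatou's lemma and the upper bound show that $\lambda_\pm$ are finite. They also give, along the subsequence,

$$\liminf_j\frac{R(\tau_j)}{\tau_j^2}\ge\frac12\sum_\pm\Big[\rho(1+\lambda_\pm^2)+(1-\rho)E(|Z|-\lambda_\pm)_+^2\Big]\ge\psi(\rho).$$

Since $R(\tau)/\tau^2$ is monotone, the limit follows. □

**Theorem 3.2.** *Consider the model (1.4) with a signal law of finite variance satisfying (3.2).*

*(i) Let $\sigma=0$ and $\delta<\psi(\rho)$. There are $c,c'>0$ with the following property. For any family of at most $e^{cn}$ pairs $(B,\mu)$, with $B$ maximal monotone and $\mu\ge0$, chosen independently of $(A,\bar x)$,*

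$$P\big(\|\hat x-\bar x\|^2\ge c'n\text{ for every member of the family}\big)\to1.$$

*(ii) Let $\sigma>0$ and $\delta>\psi(\rho)$, and let $\mathcal E_a$ be the optimal error (1.6) for the law of $aX$. Then*

$$\sup_{a>0}\mathcal E_a=\lim_{a\to\infty}\mathcal E_a=\frac{\sigma^2\psi(\rho)}{\delta-\psi(\rho)}. \tag{3.3}$$

*Proof.* (i) By Lemma 3.1, $R(\tau)>\delta\tau^2$ for all small $\tau>0$. Hence $\mathcal E=\delta\tau_*^2>0$. Apply Theorem 2.10(i) with $\varepsilon=\mathcal E/2$.

(ii) The scalar risk for $aX$ is $R_a(\tau)=a^2R(\tau/a)$. By Lemma 3.1, it is at most $\psi(\rho)\tau^2$ and tends to this value as $a\to\infty$. By Lemma 2.7, $(\sigma^2+R_a(\tau))/\tau^2$ is decreasing in $\tau$. So the corresponding $\tau_*^2$ is at most $\sigma^2/(\delta-\psi(\rho))$ and tends to this value. Substitution in (1.6) gives (3.3). □

In our normalization, the right side of (3.3) is the minimax error of optimally tuned $l_1$ regularization over signals of sparsity $\rho$, as found in [8]. Thus a monotone operator improves neither the recovery threshold nor the worst-case noise sensitivity of (1.1), even when it is designed for the exact law of the amplitudes.

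For example, the experiments in [25] use $m/n=1/4$, and $\psi(\rho)=1/4$ at $\rho\approx0.067$. Beyond this density, signals satisfying (3.2) asymptotically cannot be recovered through (1.3) with a data-independent operator.

The measurements themselves contain enough information, since an unrestricted decoder succeeds without noise as soon as $\delta>\rho$ [23]. For Bernoulli–Gaussian signals, Bayesian message passing also works below $\psi(\rho)$ [13]. Its denoisers are expansive at small noise levels. Theorem 3.2 shows that no data-independent firmly nonexpansive denoiser in (1.2) can reproduce this gain, however it is trained.

## 4 Concluding Remark

Writing sparse reconstruction as a monotone equation makes the objective function unnecessary and admits a much larger class of regularizers. For Gaussian measurements, i.i.d. signals of finite variance and positive Gaussian noise, we have found the exact asymptotic error of the best member of this class, and a separable convex penalty attains it. For the sparse laws (3.2), the $l_1$-norm already has the best recovery threshold in the class.

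The lower bound does not cover operators built from $A$ or $b$, except through selection from a family as in Theorem 2.10. It also does not cover dependent signal entries or non-Gaussian matrices. Theorem 2.3 itself needs no signal model and allows any maximal monotone operator on the primal and dual variables jointly, so it can be applied to structured signals and to other data terms. Whether a similar comparison holds for partial Fourier or Hadamard matrices remains open.
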